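# Selecting the estimating agents of a rigid formation under unit-weight gradient control is NP-complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimator-based gradient control removes the motion that inconsistent distance measurements induce in an infinitesimally minimally rigid formation. Its design calls for one estimating agent per edge, selected so that a certain matrix is Hurwitz. Such selections are known for formations built by adding one agent at a time. We show that, with unit edge weights, this step cannot be extended to all formations. We give a planar formation of 14 agents near which no selection meets the condition. We then prove that deciding whether a selection meets it is NP-complete in the plane and in space, even for bounded degree, a bounded ratio of edge lengths, and distinct integer positions of linear size. Moreover, for every fixed finite set of disturbance frequencies, there is a nonempty open set of formations on which no selection and no estimator common to all edges gives local exponential stability.

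**Index Terms:** Formation control, graph rigidity, distributed calibration, computational complexity.

## I. Introduction

A team of robots can hold a prescribed shape by regulating the distances between neighbors. When the shape is infinitesimally rigid, gradient descent on the distance errors does so with local exponential convergence [1]. If two neighbors disagree about their distance, however, the team typically settles into a distorted shape that never stops moving [2].

Garcia de Marina, Cao and Jayawardhana [3] proposed that one end of each edge, its *estimating agent*, should estimate and cancel the disagreement. Their analysis requires a matrix $Z$, determined by the shape and by the estimating agents, to be Hurwitz. They showed how to achieve this for formations generated by Henneberg insertions and for a similar class in space. For constant disagreements, the recent work [4] proves that fast estimators succeed when $Z$ is Hurwitz, and fail when $Z$ is singular or has an eigenvalue with positive real part. Its selection rule again relies on an acyclic ordering of the agents.

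The same matrix governs directed formation control. There it is known that the stability of a given orientation can depend on the shape [5], and that every generically rigid graph has an orientation whose linearization is generically nonsingular [6]. These results do not say whether some Hurwitz selection exists for every shape, or how hard it is to find one.

In this paper we answer both questions. Such a selection can fail to exist on an open set of shapes, and deciding whether it exists is NP-complete. Since the Hurwitz condition concerns fast estimators, one might hope that another tuning would work instead. We rule this out too, by constructing formations on which all selections and all tunings fail. Failure of slow estimators for a given selection was observed numerically in [4, Remark 5].

All our results concern the controller of [3], with unit edge weights and the same estimator on every edge. They do not cover individually designed gains such as those of [7]. Hardness is known for several linear stabilization problems [8], [9], but those reductions design the system matrices, whereas here only a graph and its positions are available. We borrow the counting of degrees of freedom from persistence theory [10], the decomposition into pinned frameworks from [11], and a standard singular perturbation argument [12].

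Section II sets up the model and Section III gives the 14-agent example. Section IV encodes Boolean formulas in formations, Section V analyzes their stability, and Section VI proves the main theorems.

## II. Rigid formations and estimator-based gradient control

### A. The closed-loop system

Consider $n$ agents with desired positions $x_i\in\mathbb R^m$, $m\in\{2,3\}$, and a graph with edge set $\mathcal E$. Put $z_{ij}=x_i-x_j$. The rigidity matrix $R$ maps a displacement $v=(v_1,\dots,v_n)$ to the *stretches* $z_{ij}^T(v_i-v_j)$ of the edges. The formation is *infinitesimally minimally rigid*, or *minimally rigid* for short, if
$$\operatorname{rank}R=|\mathcal E|=mn-m(m+1)/2 .$$

A *selection* names one end of each edge as its estimating agent. We say that the other end *owns* the edge, and write $i\to j$ if $i$ owns $ij$. Split $R=S_1+S_2$, where each row of $S_1$ keeps the block of the estimating agent and each row of $S_2$ keeps the block of the owner. The matrix of [3] is
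$$Z=-RS_2^T .$$
A selection is *Hurwitz* if $Z$ is Hurwitz.

Each inconsistency is a constant plus sinusoids with known distinct frequencies $\omega_1,\dots,\omega_p>0$, where $p\ge0$. These frequencies are fixed throughout. Let
$$\Lambda=\begin{bmatrix}0&0&0\\0&0&-\Omega\\0&\Omega&0\end{bmatrix},\qquad \Omega=\operatorname{diag}\{\omega_i\}.$$
A *tuning* consists of a gain $\kappa>0$ and a vector $b$ with $(b^T,\Lambda)$ observable. Put $B=I\otimes b$. In terms of the distance errors $e$ and the estimator errors $\theta$, the linearization of the closed loop of [3] is
$$\dot e=-RR^Te-RS_1^TB^T\theta,\qquad \dot\theta=(I\otimes\Lambda)\theta-\kappa B(e+B^T\theta). \tag{1}$$
A factor 2 has been absorbed in the unit of time, which only rescales $\kappa$ and the frequencies. A selection and a tuning are *stabilizing* if (1) is asymptotically stable. This is equivalent to local exponential stability of the nonlinear error system.

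Define
$$c(s)=\kappa b^T(sI-\Lambda)^{-1}b=\frac{k_0}{s}+\sum_{i=1}^p\frac{k_is}{s^2+\omega_i^2},\qquad \tau(s)=\frac1{1+c(s)}. \tag{2}$$
The $k_i$ are positive and their sum is $K=\kappa\|b\|^2$. Every term of $c$ has positive real part on the open right half-plane $\mathbb C_+$. Hence $\tau$ is analytic with $|\tau|<1$ on $\mathbb C_+$, and $\tau\to0$ uniformly on compact subsets of $\mathbb C_+$ as $K\to\infty$. For real $s>0$,
$$\tau(s)\ge \frac{s}{s+K},\qquad \lim_{s\downarrow0}\tau(s)=0. \tag{3}$$
Finally, let
$$S(\tau)=S_2+\tau S_1,\qquad \Pi(s,\tau)=sI+RS(\tau)^T .$$
The row of $S(\tau)$ for $i\to j$ is $v\mapsto z_{ij}^T(v_i-\tau v_j)$, and $\Pi(s,0)=sI-Z$. We write $\Pi_x$ to indicate the configuration.

**Proposition 2.1.** If a selection and a tuning are stabilizing, then $\det Z\ne0$ and $\det\Pi(s,\tau(s))$ has no zero in $\mathbb C_+$.

*Proof.* Let $q(s)=\det(sI-\Lambda+\kappa bb^T)$. Since $\kappa b^T(sI-\Lambda+\kappa bb^T)^{-1}b=1-\tau(s)$, a Schur complement shows that the characteristic polynomial of (1) is $q(s)^{|\mathcal E|}\det\Pi(s,\tau(s))$. (For $p=0$, compare [4, Lemma 2].) By (3), its value at zero is $q(0)^{|\mathcal E|}\det(-Z)$. ∎

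### B. Modules

Our formations consist of a minimally rigid *base* and disjoint *modules*. A module is a set $U$ of agents outside the base with exactly $m|U|$ incident edges, each of which stays in $U$ or ends in the base. Let $R_U$ and $S_U(\tau)$ be the square submatrices given by these edges and the agents of $U$. The formation is minimally rigid if every $R_U$ is nonsingular.

A module is *tight* for a selection if each of its agents owns exactly $m$ edges. Its agents then own all its edges. Put $Z_U=-R_US_U(0)^T$.

**Proposition 2.2.** If $\det Z\ne0$, then at most $m(m+1)/2$ modules are not tight. The matrices $Z_U$ of the tight modules are diagonal blocks in a block triangular form of $Z$.

*Proof.* If $\det Z\neq0$, the rows of $S_2$ are independent, so no agent owns more than $m$ edges. The shortfalls add up to $mn-|\mathcal E|=m(m+1)/2$. The second claim follows from
$$Z_{kl}=0\quad\text{unless the owner of edge } l \text{ is an end of edge } k. \tag{4}$$
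∎

We work in the plane until Section VI.

## III. A formation with no Hurwitz selection

Write $[z,u]=z_1u_2-z_2u_1$ for the determinant of two vectors.

**Proposition 3.1.** Let agents $1,\dots,r$ form a directed cycle, and put $z_i=x_i-x_{i+1}$, with indices modulo $r$. Suppose that agent $i$ owns exactly one further edge, which leaves the cycle and has vector $u_i$. Then the principal submatrix of $Z$ on these $2r$ edges has characteristic polynomial $\chi=\prod_iD_i-\prod_iN_i$, where
$$\begin{aligned}D_i(s)&=s^2+(\|z_i\|^2+\|u_i\|^2)s+[z_i,u_i]^2,\\ N_i(s)&=(z_{i-1}^Tz_i)\,s+[z_{i-1},u_i][z_i,u_i].\end{aligned}\tag{5}$$

*Proof.* The submatrix is minus the product of square submatrices of $R$ and $S_2^T$. Exchanging the two factors shows that $\chi$ is the determinant of the map
$$v\mapsto(G_iv_i-z_iz_i^Tv_{i+1})_{i=1}^r,\qquad G_i=sI+z_iz_i^T+u_iu_i^T.$$
By Sylvester's identity, this equals $\prod_i\det G_i\cdot(1-\prod_iz_{i-1}^TG_i^{-1}z_i)$. Direct computation gives $\det G_i=D_i$ and $z_{i-1}^TG_i^{-1}z_i=N_i/D_i$. ∎

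Since $\chi$ is monic, it has a positive root whenever $\chi(s)<0$ for some $s\ge0$.

Take as base the single edge between $x_4=(1,1)$ and $x_5=(6,7)$. Attach the module
$$x_1=(0,0),\qquad x_2=(-4,0),\qquad x_3=(8,4),$$
with edges $12,23,31,14,25,35$. Attach also its images under the reflection in the line of the base, the reflection in the perpendicular bisector of the base, and their composition. The result has 14 agents at distinct points and 25 edges.

**Theorem 3.2.** This formation, and every sufficiently close one, is minimally rigid and has no Hurwitz selection.

*Proof.* The module $U=\{1,2,3\}$ has two tight selections, one for each direction of its triangle. For both,
$$N_1=32s+16,\qquad N_2=-48s-1232,\qquad N_3=-112s-1408 .$$
For the direction $1\to2\to3\to1$,
$$D_1=s^2+18s+16,\quad D_2=s^2+309s+1936,\quad D_3=s^2+93s+1024,$$
and therefore
$$\chi(1)=35\cdot2246\cdot1118-48\cdot1280\cdot1520=-5\,502\,820<0.$$
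For the opposite direction,
$$\chi(0)=(4\cdot28\cdot44)^2-(4\cdot28\cdot44)(4\cdot32\cdot44)<0 .$$
The last inequality also shows that $R_U$ is nonsingular. The four modules are congruent, so the formation is minimally rigid.

By Proposition 2.2, either $Z$ is singular or one of the four modules is tight, and in the latter case $Z$ has a positive eigenvalue. The finitely many strict inequalities persist under small changes of the positions. ∎

We next use unstable cycles to impose logical constraints on the selection.

## IV. Encoding formulas in formations

### A. Links

A *leg* $u$ of an agent at $x$ is an edge to a new base agent at $x-u$, called its *anchor*. Anchors have zero displacement when we study a module. They will be joined into a base in Section VI.

Let $\mathbf e_1,\mathbf e_2$ be the standard basis, and fix the orthonormal vectors $d=(3,4)/5$ and $d'=(-4,3)/5$. Take agents $P,Q$ and vectors $\alpha,\beta$, neither of which is parallel to $d$, $d'$ or $d+d'$. A *link* $(P,\alpha;Q,\beta)$ is a path $P,w_1,w_2,w_3,Q$ through three new agents. Each of them has one leg, parallel to neither of its path edges. The edges $Pw_1$, $w_2w_3$ and $w_3Q$ are parallel to $\alpha$, $d$ and $\beta$ respectively. We use two kinds of links.

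1. In a *gated link of size* $\ell$, the edge $w_1w_2$ is parallel to $d'$ and the leg of $w_2$ is $\ell(d+d')$. We call $w_2$ the *gate*. Its two path edges are orthogonal.
2. In a *lead link of size* $\ell$ *and ratio* $r>0$, the edge $w_1w_2$ is parallel to $d+d'$ and the leg of $w_2$ is $\ell((r-1)d+rd')$.

Generic lengths of the two end edges give a path with nonzero edges.

If an agent with path edges $z,z'$ has an unstretched leg $u$, then its displacement satisfies
$$z^Tv:z'^Tv=[z,u]:[z',u]. \tag{6}$$
Thus requiring all seven edges to be unstretched determines the inner displacements and leaves one relation $\alpha^Tv_P=\gamma\beta^Tv_Q$, with $\gamma\ne0$ independent of $\ell$. As the leg of $w_1$ turns, its ratio (6) takes every nonzero value. We choose this leg so that the relation is
$$\alpha^Tv_P=\beta^Tv_Q. \tag{7}$$
All coordinates can be taken rational if the data are rational. Identifying two ends at the same position gives a link with $P=Q$, which we call a loop.

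Our modules consist of links and their ends, called *junctions*, which may also have legs. In a tight module every inner agent owns its leg and one path edge, so every link is a directed path. We say that the junction where it starts owns the link. A link contributes three agents and seven edges. The edge count of a module is therefore correct when the links and junction legs together number twice the junctions.

### B. Switches

Put $g=(1,1)$ and $h=(1,2)$. A *switch* consists of two junctions $P,Q$ and two lead links:

- $(P,\mathbf e_1;Q,\mathbf e_1)$, of size $\eta^2$ and ratio $3$;
- $(P,\mathbf e_2;Q,\mathbf e_2)$, of size $\eta$ and ratio $18$.

Their relations say that $v_P=v_Q$. Each of $P$ and $Q$ will also be an end of two gated links, with end vectors $g$ and $h$.

In a tight module a switch is in one of three states. It is *on* if $P$ owns both lead links, so that $P$ owns neither of its gated links and $Q$ owns both of its own. It is *off* if the same holds with $P$ and $Q$ exchanged. Otherwise it is *cyclic*: its eight agents form a directed cycle, and each junction owns one gated link.

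**Proposition 4.1.** For sufficiently small $\eta$, the polynomial $\chi$ of every cyclic switch has a positive root.

*Proof.* Put $\Gamma=\prod_iN_i/D_i$. It suffices to find $s>0$ with $\Gamma(s)>1$. By (5) and (6), $\Gamma(0)$ is the factor gained by a displacement that is propagated once around the cycle without stretch. Each lead link transmits one coordinate unchanged. Each junction moves orthogonally to $g$ or $h$, so the ratio of its coordinates is $-1$ or $-2$. Hence $\Gamma(0)\in\{1/2,1,2\}$.

Consider the factor $N_i(s)D_i(0)/(D_i(s)N_i(0))$ as $s\to0$. It tends to 1 for agents whose edges do not depend on $\eta$. For the middle agent of a lead link with leg $\ell u$, it tends to 1 if $s/\ell^2\to0$, and to
$$\frac{(z_{i-1}^Tz_i)\,[z_i,u]}{\|z_i\|^2\,[z_{i-1},u]}$$
if $s/\ell^2\to\infty$. This limit is $r$ when $P$ owns the link and $1/(2r)$ when $Q$ owns it.

If $P$ owns the first lead link, take $s=\eta^3$. Then $\Gamma(s)/\Gamma(0)\to3$ as $\eta\to0$. If $P$ owns the second, take $s=\eta$. Then $\Gamma(s)/\Gamma(0)\to18/6=3$. In both cases $\Gamma(s)>1$ for small $\eta$. ∎

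We fix such a rational $\eta$.

### C. The module of a formula

A *formula* is a list of clauses, each consisting of three unnegated Boolean variables. It is *satisfiable* if some assignment makes exactly one variable true in each clause. Deciding this is NP-complete [13].

An *occurrence* is a pair $o=(C,i)$ of a clause and a position $i\in\{1,2,3\}$. Let $\pi$ be a permutation of the occurrences with one cycle for each variable, running through the occurrences of that variable. Put $f_1=\mathbf e_1$, $f_2=\mathbf e_2$ and $f_3=-\mathbf e_1-\mathbf e_2$.

For each clause take junctions $M_C$ and $F_C$, and give $M_C$ the leg $\mathbf e_2$. For each occurrence $o=(C,i)$ take a switch $P_o,Q_o$ and three gated links of size $\epsilon$:
$$(M_C,\mathbf e_1;P_o,g),\qquad (Q_o,g;P_{\pi o},h),\qquad (Q_{\pi o},h;F_C,f_i). \tag{8}$$
There are 8 junctions, 15 links and one junction leg per clause, so this is a module.

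Place all junctions with the same letter at the same rational point, and draw links of the same type identically. The positions then come from a finite list independent of the formula. We will separate the agents in Section VI.

**Proposition 4.2.** The module has a tight selection without cyclic switches if and only if the formula is satisfiable.

*Proof.* Take such a selection. The second link in (8) is owned by $Q_o$ exactly when switch $o$ is on, and by $P_{\pi o}$ exactly when switch $\pi o$ is off. Hence all switches of a variable have the same state. Call the variable true if they are on. The first link is owned by $M_C$ exactly when switch $o$ is on. As $M_C$ owns its leg and exactly one link, the assignment is satisfying.

Conversely, take a satisfying assignment. Direct the three gated links and two lead links of each true occurrence from their first end to their second, and reverse those of each false occurrence. Every junction then owns two edges, and no switch is cyclic. ∎

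It remains to show that these selections are Hurwitz, and to deal with small gains.

## V. Stability analysis

### A. The slow dynamics of the gates

Consider a tight module in which the two edges owned by each junction are independent and every directed cycle contains a gate. Let gated link $k$ have size $r_k\epsilon$. Write it as $(P,\alpha;Q,\beta)$ with its owning end first, and put $y_k=\alpha^Tv_P$. The *reduced system* is
$$\dot y_k=-r_k^2\,(y_k-\beta^Tv_Q), \tag{9}$$
where the lead links satisfy (7) and the junction legs are unstretched.

**Proposition 5.1.** If (9) is asymptotically stable, then $Z_U$ is Hurwitz for all sufficiently small $\epsilon>0$.

*Proof.* The matrix $Z_U$ has the same eigenvalues as $-S_U(0)^TR_U$, the matrix of
$$\dot v_i=-\sum_{i\to j}z_{ij}z_{ij}^T(v_i-v_j). \tag{10}$$
At a gate use the basis $d,d'$. Let $\xi_k$ be the coordinate along the path edge that the gate owns, and $\zeta_k$ the other coordinate. The leg contributes $-r_k^2\epsilon^2(\xi_k+\zeta_k)$ to both derivatives, and this is the only term in $\dot\zeta_k$. The preceding agent on the path depends on the gate only through $\zeta_k$.

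Collect the $\zeta_k$ in $\zeta$ and all other coordinates in $\phi$. Then
$$\dot\phi=A_{11}\phi+A_{12}\zeta+O(\epsilon^2)(\|\phi\|+\|\zeta\|),\qquad \dot\zeta=\epsilon^2(A_{21}\phi+A_{22}\zeta),$$
with $A_{ij}$ independent of $\epsilon$. Since the gates cut all directed cycles, $A_{11}$ is block triangular with negative definite diagonal blocks.

The equation $A_{11}\phi+A_{12}\zeta=0$ says that all edges except the legs of the gates are unstretched. It gives $\zeta_k=\gamma_k\alpha^Tv_P$ and $\xi_k=-\gamma_k'\beta^Tv_Q$ with nonzero constants. Adding $\xi_k+\zeta_k=0$ must give (7), so $\gamma_k=\gamma'_k$. Thus $A_0=A_{22}-A_{21}A_{11}^{-1}A_{12}$ is diagonally similar to the matrix of (9), and is Hurwitz.

Let $W_1,W_0$ be the positive definite solutions of $W_1A_{11}+A_{11}^TW_1=-I$ and $W_0A_0+A_0^TW_0=-I$. Put
$$\tilde\phi=\phi+A_{11}^{-1}A_{12}\zeta,\qquad V=\tilde\phi^TW_1\tilde\phi+\zeta^TW_0\zeta .$$
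For small $\epsilon$, Young's inequality gives
$$\begin{aligned}\dot V&\le-\|\tilde\phi\|^2-\epsilon^2\|\zeta\|^2+O(\epsilon^2)\big(\|\tilde\phi\|^2+\|\tilde\phi\|\|\zeta\|\big)\\&\le-\tfrac12\epsilon^2\big(\|\tilde\phi\|^2+\|\zeta\|^2\big).\end{aligned}\tag{11}$$
∎

**Proposition 5.2.** There is $\epsilon_1>0$, and for each $0<\epsilon<\epsilon_1$ there is $\delta>0$, both independent of the formula, with the following property. After each agent and anchor of the module of a formula is moved by at most $\delta$, the matrix $R_U$ is nonsingular, and $Z_U$ is Hurwitz for every tight selection without cyclic switches.

*Proof.* Begin with the unperturbed positions. If all stretches are at most 1 in absolute value, every relation (7) holds up to an error bounded in terms of $\epsilon$. For $o=(C,i)$, the numbers
$$\mathbf e_1^Tv_{M_C},\quad g^Tv_{P_o},\quad g^Tv_{Q_o},\quad h^Tv_{P_{\pi o}},\quad h^Tv_{Q_{\pi o}},\quad f_i^Tv_{F_C}$$
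therefore have bounded differences. Since $f_1+f_2+f_3=0$, they are all bounded. This bounds the displacements of all junctions, and then of all inner agents. Hence $\|R_U^{-1}\|_\infty$ is bounded independently of the formula. Moving the agents changes $R_U$ by $O(\delta)$ in this norm, which proves the first claim.

Without cyclic switches, the assumptions preceding (9) hold. Since $v_{P_o}=v_{Q_o}$, the three links (8) act in (9) as three filters $1/(s+1)$ in series. The two false occurrences $j,k$ of a clause carry $\mathbf e_1^Tv_{M_C}$ to $f_j^Tv_{F_C}$ and $f_k^Tv_{F_C}$. The true occurrence $i$ carries $f_i^Tv_{F_C}=-(f_j+f_k)^Tv_{F_C}$ back to $\mathbf e_1^Tv_{M_C}$. So (9) splits into one system per clause, with characteristic polynomial
$$(s+1)^3\big((s+1)^6+2\big).$$
Its roots have real part at most $-1+2^{1/6}\cos(\pi/6)=-1+(27/32)^{1/6}<0$.

The matrices $A_0$ and $A_{11}$ are direct sums of blocks from a fixed finite list. For $A_{11}$, each block belongs to one $M_C$, one $F_C$ or one switch, together with the adjoining halves of gated links. All the $A_{ij}$ have bounded entries and boundedly many nonzero entries in each row and column. Thus the norms of $W_0$, $W_1$, $A_{11}^{-1}$ and the constants in (11) are bounded independently of the formula. Moving the agents changes the matrix of (10) by $O(\delta)$ in spectral norm, so $V$ still decreases when $\delta/\epsilon^2$ is small. ∎

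### B. A module that excludes small gains

A *guard* has two junctions $X,Y$ at distinct rational points and four gated links. Two of them have size $\epsilon_0/2$:
$$(X,\mathbf e_1;Y,\mathbf e_1),\qquad (X,\mathbf e_2;Y,\mathbf e_2).$$
The other two are loops of size $\epsilon_0$:
$$(X,(26,60);X,(5,40)),\qquad (Y,(60,26);Y,(40,5)).$$
There are eight tight selections. Each loop runs *forward*, from its first end, or *backward*, and $X$ owns exactly one of the other two links.

**Proposition 5.3.** For small $\epsilon_0$, some tight selection of the guard makes $Z_U$ Hurwitz. For every tight selection, $\det(R_US_U(\tau)^T)$ is nonzero at $\tau=0$ and $\tau=1$, and is negative at some $\tau_0\in(0,1)$.

*Proof.* Let both loops run forward and let $X$ own the $\mathbf e_2$-link. The characteristic polynomial of (9) is proportional to
$$(4s+1)^2(26s+21)^2-(60s+20)^2=(104s^2+50s+1)(104s^2+170s+41).$$
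Proposition 5.1 gives the first claim.

For the second, put $t=\tau^4$ and eliminate the inner agents from $S_U(\tau)$. The rows that they own form a block triangular system in their displacements, with nonsingular diagonal blocks independent of $\tau$. A link $(P,\alpha;Q,\beta)$ directed from its first end leaves a nonzero constant multiple of the row $\alpha^Tv_P-t\beta^Tv_Q$.

Up to sign, the loop at $X$ therefore leaves the row $(\lambda_X,\nu_X)$ and the loop at $Y$ leaves $(\nu_Y,\lambda_Y)$, where
$$(\lambda,\nu)=\begin{cases}(26-5t,\ 60-40t)&\text{for a forward loop},\\(26t-5,\ 60t-40)&\text{for a backward loop}.\end{cases}$$
It follows that $\det S_U(\tau)=\gamma\psi(t)$ with a constant $\gamma\ne0$. Here $\psi$ is
$$\psi_1=\lambda_X\lambda_Y-t^2\nu_X\nu_Y\qquad\text{or}\qquad \psi_2=t^2\lambda_X\lambda_Y-\nu_X\nu_Y,$$
according as $X$ owns the $\mathbf e_2$-link or the $\mathbf e_1$-link. In all cases $\psi(0)\ne0$ and $\psi(1)=41$. Since $R_U=S_U(1)$, we have $\det(R_US_U(\tau)^T)=41\gamma^2\psi(t)$. The following values, with continuity at $t=0$, finish the proof.

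| Loops | $\psi_1$ | $\psi_2$ |
|---|---|---|
| both forward | $\psi_1(4/5)=22^2-22.4^2<0$ | $\psi_2(0)=-3600$ |
| one forward | $\psi_1(0)=-130$ | $\psi_2(4/5)=222.464-224<0$ |
| both backward | $\psi_1(5/26)<0$, as $\lambda=0\ne\nu$ | $\psi_2(0)=-1600$ |

∎

We fix such a rational $\epsilon_0$.

**Proposition 5.4.** For every $K_1>0$ there is an integer $L$ with the following property. Suppose that the modules of a minimally rigid formation $x$ include twelve guards, scaled by $L$, which occupy the same positions and share their anchors. Then $x$ has a neighborhood in which no selection and no tuning with $K\le K_1$ are stabilizing.

*Proof.* For a tight selection of the scaled guard put
$$\Pi_U(s,\tau)=sI+L^2R_US_U(\tau)^T,$$
where $R_U,S_U$ refer to the unscaled guard. If $K\le K_1$, then (3) gives a positive $s'\le K_1\tau_0/(1-\tau_0)$ with $\tau(s')=\tau_0$. By Proposition 5.3, we can choose $L$ so large that $\det\Pi_U(s',\tau_0)<0$ for all such $s'$ and all eight selections. Then $\det\Pi_U(s,\tau(s))$ has a positive zero, because it is positive for large $s$. These zeros are bounded, since $|\tau|<1$.

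Suppose that configurations $x^{(j)}\to x$ have stabilizing selections and tunings with $K\le K_1$. Denote the functions (2) by $c_j,\tau_j$. We may assume that the selection is the same for all $j$. At least nine guards are tight, so two of them carry the same tight selection. For this selection,
$$\det\Pi_U(s,\tau)=0\quad\Longrightarrow\quad\det\Pi_x(s,\tau)=0. \tag{12}$$
Indeed, put a null vector of $\Pi_U$ on the edges of one guard, its negative on those of the other, and zero elsewhere. Under $S(\tau)^T$ the contributions at the anchors cancel, so this is a null vector of $\Pi_x$.

Choose $s_j>0$ with $\det\Pi_U(s_j,\tau_j(s_j))=0$. By Montel's theorem we may assume that $s_j\to s_*\ge0$ and that $\tau_j(s_j\sigma)\to\tau_*(\sigma)$ locally uniformly for $\sigma\in\mathbb C_+$. The functions $\det\Pi_{x^{(j)}}(s_j\sigma,\tau_j(s_j\sigma))$ have no zeros in $\mathbb C_+$, by Proposition 2.1. Their limit
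$$\Phi(\sigma)=\det\Pi_x(s_*\sigma,\tau_*(\sigma))$$
vanishes at $\sigma=1$, by (12). Hurwitz's theorem on limits of analytic functions gives $\Phi\equiv0$.

If $s_*>0$, this fails for large $\sigma$. If $s_*=0$, it forces $\tau_*$ to be constant, because the polynomial $\det\Pi_x(0,\cdot)$ takes the value $\det RR^T>0$ at 1. However, $\det\Pi_U(0,\tau_*(1))=0$ implies $0<\tau_*(1)<1$, by Proposition 5.3. Hence $c_j(s_j)$ has a finite positive limit. By (2), along a subsequence,
$$c_j(s_j\sigma)\to\gamma_0/\sigma+\gamma_1\sigma,\qquad \gamma_0,\gamma_1\ge0,\quad\gamma_0+\gamma_1>0 .$$
So $\tau_*$ is not constant, a contradiction. ∎

We can now assemble the modules into one formation.

## VI. Hardness of selecting the estimating agents

**Theorem 6.1.** Fix $m\in\{2,3\}$ and the frequencies. There are constants $\Delta,\delta>0$ and a polynomial-time construction that assigns to each formula a minimally rigid formation $x$ in $\mathbb R^m$ with the following properties.

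1. The number of agents is linear in the number of clauses. The coordinates are rational and at most $\Delta$ in absolute value, the degrees are at most $\Delta$, and the edge lengths are at least $4\delta$. Non-neighboring agents may coincide.
2. Every configuration obtained by moving each agent by at most $\delta$ is minimally rigid, and has a Hurwitz selection if and only if the formula is satisfiable.
3. If the formula is unsatisfiable, then $x$ has a neighborhood in which no selection and no tuning are stabilizing.

### A. Proof for formations in $\mathbb R^2$

*Construction.* Take four copies of the module of the formula, and twelve guards as in Proposition 5.4. The constants $L$ and $\epsilon<1$ will be chosen below.

Divide this structure into *cells*. Cell 0 contains the guards and their anchors. Each clause of each copy gives one further cell. It contains $M_C$, $F_C$, the three switches of the clause, the halves of the gated links adjoining these junctions, and the corresponding anchors. The gated links are cut at their gates, and the anchor of a gate goes to either side. Number these cells $1,2,\dots$.

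Give cell $r$ two adjacent *hubs* $H_r$ and $H_r'=H_r+\mathbf e_1$. For $r\ge1$, give $H_r$ the legs $\epsilon\mathbf e_1,\epsilon\mathbf e_2$ and give $H'_r$ the leg $\epsilon\mathbf e_2$. Assign the anchors of these three legs to cell $r-1$. Finally, join every anchor to both hubs of its cell.

Place $H_r$ at $(0,T)$ for odd $r$ and at $(0,2T)$ for even $r$. Here $T>2$ is a fixed integer such that the formula modules and their anchors lie below height $T$. Translate the guards and their anchors to lie below that height too.

No anchor is collinear with its hubs. The hubs and anchors therefore form a base that grows from the edge $H_0H_0'$ by adding agents with two independent edges. This base is minimally rigid. If each added agent owns its two edges, the block of $Z$ for the base is block triangular with negative definite diagonal blocks. This is the Hurwitz selection of [3].

*Large gains.* Let $x^0$ be the configuration obtained by setting $\epsilon=0$, with $\epsilon_0$ unchanged. We claim that there is $K_1$, independent of $L$, and for each $L$ there is $\delta_0>0$, both independent of the formula, for which the following holds.

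> (∗) Suppose that the formula is unsatisfiable, that each agent is within $\delta_0$ of its position in $x^0$, and that the selection has $\det Z\ne0$. If $\tau\equiv0$, or if $\tau$ comes from a tuning with $K\ge K_1$, then $\det\Pi(s,\tau(s))$ has a zero in $\mathbb C_+$.

At $x^0$ the legs proportional to $\epsilon$ vanish. Any other two edges from different cells can meet only at a gate, where they are orthogonal. For every selection, $\Pi_{x^0}(s,\tau)$ is therefore block diagonal, with one block per cell and a scalar block $s$ for each vanished leg. For fixed $L$ these blocks come from a finite list. The list for the clause cells does not depend on $L$.

Under the assumptions of (∗), one of the four formula modules is tight, and by Proposition 4.2 it has a cyclic switch. Consider the cell of that switch at $x^0$ with $\tau=0$. Let $\mathcal C$ be the 16 edges owned by the agents of the switch. Let $\mathcal W$ consist of the base edges of the cell and the edges owned by the first inner agents on the two gated links directed out of the switch.

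By (4) and orthogonality at the gates, the rows in $\mathcal W$ are supported in $\mathcal W$, and the rows in $\mathcal C$ are supported in $\mathcal C\cup\mathcal W$. So the determinant of the cell block has the polynomial $\chi$ of the switch as a factor. By Proposition 4.1 it has a positive root.

Take a closed disc $\mathcal D\subset\mathbb C_+$ whose interior contains all positive roots of the finitely many clause-cell determinants at $\tau=0$, and whose boundary contains none of their roots. As $K\to\infty$, we have $\tau\to0$ uniformly on $\mathcal D$. Rouché's theorem gives $K_1$ such that, for $K\ge K_1$, the block of the cell with the cyclic switch is still singular at $(s,\tau(s))$ for some $s\in\mathcal D$.

Now fix $L$ and suppose that no $\delta_0$ works. Take a sequence of counterexamples, possibly with different formulas, in which the largest displacement from $x^0$ tends to zero. Along a subsequence, their functions $\tau_j$ converge locally uniformly to some $\tau_*$, and the zeros just found converge to some $s_*\in\mathcal D$.

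For each block in the finite list, the determinant at $(s,\tau_*(s))$ is analytic on $\mathbb C_+$ and nonzero for large $s$. Choose a small circle around $s_*$ in $\mathbb C_+$ that avoids the zeros of all these determinants. On this circle, $\|\Pi_{x^0}(s,\tau_j(s))^{-1}\|$ is bounded uniformly for large $j$.

Degrees and coordinates are bounded, so moving the agents changes $\Pi$ by a matrix whose norm tends to zero. The linear homotopy between the two matrices is thus invertible on the circle for large $j$. By the argument principle, the perturbed determinant also has a zero inside the circle. This contradiction proves (∗).

*Choice of constants.* Choose $K_1$ from (∗), then $L$ from Proposition 5.4, then $\delta_0$ from (∗). Choose a rational $\epsilon<\min\{1,\epsilon_1,\delta_0/4\}$. Finally, choose a rational $\delta<\delta_0/2$ so small that Proposition 5.2 applies and all edges have length at least $4\delta$. We also require that movements by $\delta$ preserve the independence of the edge pairs in the base, and the nonsingular $R_U$ and the Hurwitz selection of each guard. These are finitely many open conditions.

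None of these constants depends on the formula. Thus the positions come from a fixed finite set of rational points, the construction takes polynomial time, and property 1 holds. Every configuration in property 2 is minimally rigid and is within $\delta_0$ of $x^0$.

If the formula is satisfiable, combine the Hurwitz selections of the base, the guards and the formula modules. By Proposition 2.2, $Z$ is Hurwitz. If the formula is unsatisfiable, (∗) with $\tau\equiv0$ excludes a Hurwitz selection. This proves property 2.

For property 3, Proposition 2.1 and (∗) exclude $K\ge K_1$, and Proposition 5.4 excludes $K\le K_1$. ∎

### B. Proof for formations in $\mathbb R^3$

Use seven formula modules and fifteen guards, placed in the plane orthogonal to $\mathbf e_3$. Give each of their agents the additional leg $\mathbf e_3$, with the guards again sharing anchors. If $\det Z\ne0$, then at least one formula module and nine guards are tight.

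A tight module owns all its legs, so its tight selections are the planar ones. The new legs are orthogonal to the old edges. Hence $R_US_U(\tau)^T$ is the direct sum of the planar matrix and an identity matrix, and the cells still decouple at $x^0$.

Give each cell three mutually adjacent hubs $H_r$, $H_r+\mathbf e_1$ and $H_r+\mathbf e_2$, where $H_r$ alternates between $T\mathbf e_3$ and $2T\mathbf e_3$. Join each anchor to all three hubs of its cell. For $r\ge1$, the hubs have the respective legs
$$\{\epsilon\mathbf e_1,\epsilon\mathbf e_2,\epsilon\mathbf e_3\},\qquad\{\epsilon\mathbf e_2,\epsilon\mathbf e_3\},\qquad\{\epsilon\mathbf e_3\},$$
anchored in cell $r-1$. The base grows from a triangle by adding agents with three independent edges, so it is minimally rigid and has a Hurwitz selection.

Add the squared vertical displacements to the Lyapunov function in (11). All the perturbation arguments use only norm bounds or continuity, so they also cover movements out of the plane. The rest of the proof is unchanged. ∎

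### C. Consequences

**Theorem 6.2.** The following hold in $\mathbb R^2$ and in $\mathbb R^3$.

1. Deciding whether a minimally rigid formation with rational coordinates has a Hurwitz selection is NP-complete. This remains true for bounded degree, a bounded ratio of edge lengths, and $n$ agents at distinct integer points with coordinates $O(n)$.
2. For every fixed finite set of frequencies, there are a graph and a nonempty open set of minimally rigid configurations on which no selection and no tuning are stabilizing.
3. For constant inconsistencies, deciding whether some selection and tuning are stabilizing is NP-hard, when non-neighboring agents are allowed to coincide.

*Proof.* A selection can be checked in polynomial time by the Routh–Hurwitz criterion, so the first problem is in NP. In the formation of Theorem 6.1, move the agents by at most $\delta$ to distinct points of the grid $(\delta/2n)\mathbb Z^m$, and multiply all coordinates by $2n/\delta$. Scaling multiplies $Z$ by a positive number, so statement 1 follows.

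For statement 2, apply Theorem 6.1 to the four clauses formed by the triples of four variables. Each variable occurs three times, so no assignment produces exactly four true occurrences.

For statement 3, let $p=0$ and $b=1$. As $\kappa\to\infty$, system (1) is singularly perturbed. Its fast part is stable with equilibrium $\theta=-e$, and its reduced part is $\dot e=Ze$. A Hurwitz selection is therefore stabilizing for large $\kappa$, as proved in [3], [4]. By Theorem 6.1, the constructed formation can be stabilized exactly when the formula is satisfiable. ∎

**Remark 6.3.** The reduction from 3-SAT in [13] and our construction both have linear size. Under the exponential time hypothesis, the sparsification lemma [14] therefore excludes a $2^{o(n)}$-time algorithm for the first problem. Trying all $2^{|\mathcal E|}$ selections is then optimal up to the constant in the exponent.

**Remark 6.4.** Up to a positive factor, $Z$ is also the linearized error matrix of the unit-gain directed controller in which each edge is regulated only by its owner [5], [6]. Theorem 3.2 and Theorem 6.2(1) thus apply equally to finding a locally exponentially stable orientation for that controller.

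## VII. Conclusions

We have shown that the selection of estimating agents, which is easy for formations generated by Henneberg insertions, is NP-complete for general minimally rigid formations under unit-weight gradient control. On some open sets of formations it is impossible, and no estimator common to all edges restores local exponential stability. A design covering all minimally rigid formations must therefore change the controller or the graph. Our constants for the hardness construction are not explicit, and we have not determined whether 14 is the smallest number of agents in a planar formation without a Hurwitz selection.
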